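\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,float,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{\bf The Cost of Information Correction: Matrix--Vector Complexity of
Takeuchi's Trace and the Log-Determinant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Information-Corrected Estimation adds Takeuchi's trace $\tr(IJ^{-1})$ to the
training loss, and Firth's method uses $\log\det J$ in a similar way. The main
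obstacle to both is their cost in large models. We study this cost for
randomized algorithms that reach the $p\times p$ matrices through exact,
adaptively chosen matrix--vector products. The spectrum of $J$ lies in
$[1,\kappa]$, where $\kappa$ exceeds an absolute constant. Computing the trace
to a small relative error $\varepsilon$ takes
$\Theta(\min\{p,\sqrt\kappa/\varepsilon\})$ products. If $I\preceq J$ and the
trace is at most $d$, then an additive error $\Delta$ between $1$ and a small
multiple of $d$ takes
\[
\Theta\Big(\min\Big\{p,\ \sqrt\kappa\Big(\frac{d}{\Delta^2}
+\log\frac d\Delta\Big)\Big\}\Big)
\]
products, provided that $\Delta^2\le d/\log d$ or $\kappa\le d^{1/3}$. The same
holds for $\log\det J$, with $d=p$. The main contribution is the lower bound, in
which the cost of conditioning and the cost of accuracy multiply. For the trace
it persists when $I$ and the diagonal of $J$ are supplied for free, and it
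applies to every black-box estimator of the expected generalization gap. The
proof uses a matrix generalized inverse Gaussian law, under which the answers
seen by an adaptive algorithm embed in an exponential family whose normalizer
does not depend on the algorithm.
\end{abstract}

\section{Introduction}

Takeuchi \cite{Takeuchi} showed that the test loss of a maximum likelihood fit to
$n$ observations exceeds its training loss, on average and to leading order, by
$\tr(IJ^{-1})/n$. Here $I$ is the second moment of the score and $J$ is the
Hessian of the loss. The model need not contain the truth. Dixon and Ward
\cite{DW} proposed to minimize the loss with this term added, a method they
called Information-Corrected Estimation (ICE). Kosmidis and Lunardon \cite{KL}
use half of the same term to reduce parameter bias. Firth \cite{Firth} had
earlier done so with $\frac12\log\det J$ in canonical exponential families.

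All of these corrections are expensive when the parameter count $p$ is large.
Dixon and Ward identify this as the likely reason that they are seldom used, and
suggest replacing $J$ by its diagonal. Other cheap surrogates have been studied
for neural networks \cite{Thomas,Naganuma}. This raises a question that
experiments cannot decide: how much computation does an accurate correction
require?

In a large model the natural unit of work is a Hessian--vector product, which
costs about as much as a gradient \cite{Pearlmutter}. Girard \cite{Girard} and
Hutchinson \cite{Hutchinson} estimate a trace by averaging quadratic forms over
random probes. Applying a function of $J$ to each probe takes about
$\sqrt\kappa$ products, where $\kappa$ is the condition number. This is the
structure of stochastic Lanczos quadrature and its Chebyshev variants
\cite{BFG,Han,UCS}. Meyer, Musco, Musco and Woodruff \cite{MMMW} reduced the
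number of probes for relative error $\varepsilon$ to $O(1/\varepsilon)$, and
Hallman and Troester \cite{HT} introduced a multilevel version of the Chebyshev
method. The worst case guarantee for these methods is a product: the number of
probes times the cost of one probe.

Earlier lower bounds account for the two factors separately. Order
$1/\varepsilon$ products are needed for the trace of a positive semidefinite
matrix \cite{MMMW,WZZ}. Braverman, Hazan, Simchowitz and Woodworth \cite{BHSW}
used Wishart matrices to prove lower bounds for linear systems. Chewi, de Dios
Pont, Li, Lu and Narayanan \cite{Chewi} adapted that argument to show that a
constant factor approximation of $\tr J^{-1}$ can require order $\sqrt\kappa$
products. They also obtained an additional logarithm for Gaussian sampling, by a
reduction to block Krylov methods. A bound of product form is known for finding
many eigenvectors \cite{SER}, where the output is itself large. A trace is a
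single number, so an algorithm might hope to share the work of inverting $J$
among its probes and pay the sum of the two costs. To our knowledge this had not
been excluded, for either the trace or the log-determinant.

This paper shows that the product is necessary. For example, if $\kappa=p$ and
$\varepsilon=p^{-1/2}$, the separate bounds are of order $\sqrt p$ up to
logarithms. We show that order $p$ products are needed, which is the cost of
reading the whole Hessian. The upper bounds that match ours combine the known
ideas above, arranged so that no logarithm is lost.

\section{Preliminaries}

Throughout, $I$ and $J$ are real symmetric $p\times p$ matrices with
\begin{equation}\label{eq:class}
I\succeq0,\qquad \Id\preceq J\preceq\kappa\,\Id,
\end{equation}
where $\Id$ is the identity. They may be population matrices or their empirical
versions. We write
\[
\tau=\tr(IJ^{-1}),\qquad k=\sqrt\kappa .
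\]
A linear change of parameters leaves $\tau$ unchanged, so $\kappa$ may be read as
the condition number that remains after any known preconditioner is applied. The
operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and
$\|\cdot\|_*$. The letters $c$ and $C$ denote positive absolute constants, which
may change from line to line.

\subsection*{Computation by Matrix--Vector Products}

A \emph{query} is a vector $v\in\mathbb R^p$, and its answer is the pair
$(Iv,Jv)$. An algorithm chooses each query as a Borel function of a random seed
and the earlier answers. Arithmetic is exact, and all other computation is free.
The algorithm knows the parameters of the problem, including $\kappa$, and stops
after a prescribed number of queries. On every admissible input it must reach the
required accuracy with probability at least $2/3$.

This model describes software that exposes a loss through its derivatives. It
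does not cover methods that use additional explicit structure, such as a sparse
factorization of $J$.

\section{The Cost of Information Correction}

\begin{defn}[Query complexity]
Each of the following is the least number of queries that suffices for the stated
task, on inputs satisfying \eqref{eq:class}.
\begin{itemize}
\item $Q_T(p,d,\kappa,\Delta)$: find $\tau$ to within $\Delta$, given that
$I\preceq J$ and $\tau\le d$.
\item $Q_F(p,\kappa,\Delta)$: find $\log\det J$ to within $\Delta$.
\item $Q_R(p,\kappa,\varepsilon)$: find $\tau$ to within $\varepsilon\tau$.
\end{itemize}
\end{defn}

The condition $I\preceq J$ fixes the units. Each direction then contributes at
most one to $\tau$, and contributes exactly one in a correctly specified model.
Thus $d$ bounds the effective number of parameters, and $\Delta$ is an error
measured in parameters.

\begin{theorem}[Additive error]\label{thm:main}
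There are absolute constants $c_0,c,C,\kappa_0>0$ with the following property.
Suppose that:
\begin{enumerate}
\item[(a)] $\kappa\ge\kappa_0$;
\item[(b)] $d\le p$ are integers and $1\le\Delta\le c_0d$.
\end{enumerate}
Put
\[
\Phi=\min\Big\{p,\ \sqrt\kappa\Big(\frac d{\Delta^2}+\log\frac d\Delta\Big)\Big\}.
\]
Then:
\begin{enumerate}
\item $Q_T\le C\Phi$.
\item If $\Delta\le\sqrt d$, then $Q_T\ge c\min\{p,\sqrt\kappa\,d/\Delta^2\}$.
\item If $\Delta^2\le d/\log d$ or $\kappa\le d^{1/3}$, then $Q_T\ge c\Phi$.
\item When $d=p$, items (1--3) also hold for $Q_F$.
\end{enumerate}
The lower bounds hold even if the algorithm is given the whole matrix $I$.
\end{theorem}

\begin{theorem}[Relative error]\label{thm:rel}
For all $p\ge1$, $\kappa\ge\kappa_0$ and $0<\varepsilon\le c_0$,
\[
c\min\{p,\sqrt\kappa/\varepsilon\}\le Q_R(p,\kappa,\varepsilon)
\le C\min\{p,\sqrt\kappa/\varepsilon\}.
\]
The lower bound holds even if the algorithm is given the whole matrix $I$.
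\end{theorem}

Item (2) is the central result. It rests on Lemma \ref{lem:info} and Proposition
\ref{prop:product} (see Sections \ref{sect:info} and \ref{sect:product}). The
logarithmic term in item (3) comes from Proposition \ref{prop:depth} in Section
\ref{sect:depth}, which follows the method of \cite{Chewi}. The upper bounds are
proved in Section \ref{sect:upper}, and the pieces are assembled in Section
\ref{sect:assemble}.

\begin{remark}
The range $\Delta\le\sqrt d$ is natural in statistics. In the Gaussian model of
Section \ref{sect:gauss}, $n$ times the realized generalization gap has mean
$\tau$ and standard deviation at most $\sqrt{2d}$. A much larger $\Delta$ would
make numerical error exceed this sampling error.
\end{remark}

\begin{remark}
With $d=p$, item (2) shows that any accuracy
$1\le\Delta\le\min\{\kappa^{1/4},\sqrt p,c_0p\}$ requires order $p$ queries, for
both corrections.
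\end{remark}

\begin{remark}
We do not determine the order of $Q_T$ or $Q_F$ when both $\Delta^2>d/\log d$ and
$\kappa>d^{1/3}$. In the part of this region where $\Delta\le\sqrt d$, items (1)
and (2) differ by a factor of at most $C\log d$.
\end{remark}

\section{Lower Bound Results}

\subsection{A Family of Hard Hessians}

A square Wishart matrix has only a fraction of order $1/k$ of its eigenvalues
below $1/\kappa$ times the largest. This is too few for item (2), which needs
matrices with up to half of their spectrum at the bottom scale. We use the
following family. Complex matrices simplify the formulas and are converted to
real ones later.

\begin{defn}[Hard ensemble]
For integers $1\le s<r$ and reals $a,b>0$, let $\pi_b$ be the law on positive
definite Hermitian $r\times r$ matrices with Lebesgue density
\begin{equation}\label{eq:gig}
Z(b)^{-1}(\det A)^{-2s}\exp\big(-a\tr A-b\tr A^{-1}\big).
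\end{equation}
\end{defn}

This is a complex matrix generalized inverse Gaussian law. Butler \cite{Butler}
observed that the real family is closed under passing to a conditional Schur
complement. Chen and Its \cite{CI} studied eigenvalue ensembles with weights of
this form.

For the parameters we use, about $s$ eigenvalues have size $b/s$ and the others
have size $r/a$. Changing $b$ rescales the small group, and so moves both
corrections. The whole matrix carries Fisher information at least $s^2$ about
$\log b$. We show that almost all of it lies in the scale of the $s\times s$ Schur
complement that is left after $r-s$ queries, however those queries are chosen.
The answers themselves carry information of order at most $rs/k$. A direct sum of
independent blocks then gives the product bound.

\subsection{Gaussian Model and the Generalization Gap}\label{sect:gauss}

One might try to avoid the trace by estimating the generalization gap in another
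way, for instance by resampling and refitting. Consider the family
$N(J\theta,J)$. Its negative log density relative to $N(0,J)$ is
\[
\ell(\theta,x)=\tfrac12\theta^TJ\theta-x^T\theta .
\]
Let the observations be independent draws from $N(0,I)$. The maximum likelihood
estimate is $J^{-1}\bar x$, and its test loss minus its training loss is
$\bar x^TJ^{-1}\bar x$. The expected gap is therefore exactly $\tau/n$.

\begin{cor}
Consider any procedure that sees the $n$ observations and accesses $\ell$ through
calls. A call returns the values and gradients of all the individual losses at a
chosen $\theta$, or their Hessians applied to a chosen vector. If the procedure
estimates $n$ times the expected gap, with the accuracy and on the inputs
required for $Q_T$ or $Q_R$, then its number of calls obeys the corresponding
lower bound in Theorem \ref{thm:main} or \ref{thm:rel}. This holds for every $n$.
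\end{cor}

\begin{proof}
An algorithm that is given $I$ can generate the observations itself, and can
answer each call with one product by $J$.
\end{proof}

This includes cross-validation and the bootstrap whenever the refits use
gradients or Hessian--vector products.

\subsection{Impact of Knowing the Diagonal}

If $I=J$ and $D$ is the diagonal of $J$, then $\tr(ID^{-1})=p=\tau$. The diagonal
approximation of \cite{DW} is thus exact under the information equality. The next
result shows that in the worst case the diagonal does not help, even when that
equality holds up to a factor of two.

\begin{cor}
The lower bounds for $Q_T$ and $Q_R$ remain valid, up to a factor of two, for
inputs of dimension $2p$ in which $J$ has a known constant diagonal. When $d=p$,
the bounds for $Q_T$ also remain valid for finding $\tau$ to within $\Delta/2$ on
inputs of dimension $2p$ with $\frac12J\preceq I\preceq J$, when the two diagonals
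(but not the rest of $I$) are given.
\end{cor}

\begin{proof}
Given $(I,J)$ with $I$ known, put $\gamma=(\kappa+1)/2$ and
\[
J'=\begin{pmatrix}\gamma\,\Id&J-\gamma\,\Id\\J-\gamma\,\Id&\gamma\,\Id\end{pmatrix},
\qquad I'=\frac12\begin{pmatrix}I&I\\I&I\end{pmatrix}.
\]
On vectors $(v,v)$ these act as $J$ and $I$. On vectors $(v,-v)$ they act as
$2\gamma\,\Id-J$ and $0$. So \eqref{eq:class}, the value of $\tau$, and the
relation $I\preceq J$ are preserved. A query to the new pair costs two queries to
the old one. For the second claim use $I''=(I'+J')/2$. Its diagonal is known, and
$\tr(I''J'^{-1})=p+\tau/2$.
\end{proof}

\section{Optimized Computation Results}\label{sect:alg}

The matrix $IJ^{-1}$ can have a large Frobenius norm, so we probe the symmetric
matrix $M=J^{-1/2}IJ^{-1/2}$, which has the same trace. Put $\eta_l=2^{-2^l}$.
The estimator depends on a last level $\bar l$ and a probe budget $n_*>0$.

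\begin{enumerate}
\item For $0\le l\le\bar l$, take a polynomial $P_l$ of degree at most $C2^lk$
with $|\sqrt x\,P_l(x)-1|\le\eta_l$ on $[1,\kappa]$.
\item Set $M_l=P_l(J)\,I\,P_l(J)$ and $M_{-1}=0$.
\item Estimate each $\tr(M_l-M_{l-1})$ independently, with
$n_l=\lceil4^{-l}n_*\rceil$ Gaussian probes, and add the results.
\end{enumerate}

As in \cite{HT}, accurate polynomials are applied to only a few probes. For
relative error, step (3) uses the Hutch++ estimator of \cite{MMMW}. For the
log-determinant, extra levels of degree below $k$ are added. Table \ref{tab:cost}
compares the costs for additive error.

\begin{table}[H]
\centering
\begin{tabular}{lcc}
\toprule
\textbf{Method} & \textbf{Queries} & \textbf{Stored vectors}\\
\midrule
Read both matrices & $p$ & $O(p)$\\
One level & $O\big(k(1+d/\Delta^2)\log(d/\Delta)\big)$ & $O(1)$\\
Multilevel & $O\big(k(d/\Delta^2+\log(d/\Delta))\big)$ & $O(1)$\\
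\bottomrule
\end{tabular}
\caption{The cost of finding $\tau$ to within $\Delta$. In the range of Theorem
\ref{thm:main}(3), the better of the first and last rows is optimal up to a
constant factor.}
\label{tab:cost}
\end{table}

\section{Conclusions}

Takeuchi's and Firth's corrections can be evaluated with guaranteed accuracy
while storing only a few vectors. In the matrix--vector model, however, the cost
of conditioning cannot be shared among probes. In the worst case each unit of
Monte Carlo precision costs order $\sqrt\kappa$ products, until reading the whole
Hessian becomes as cheap. For the trace, neither the diagonal nor black-box
refitting avoids this cost. The exact order remains open only for coarse additive
accuracy combined with severe ill conditioning, namely $\Delta^2>d/\log d$ and
$\kappa>d^{1/3}$, among the parameters considered here.

\appendix
\section{Proofs}

\subsection{Quoted Results}

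\begin{itemize}
\item[R1:] \emph{Trace estimators.} Let $H$ be symmetric and $j\ge1$. The average
of $g^THg$ over $j$ standard Gaussian vectors is unbiased for $\tr H$, with
variance $2\|H\|_F^2/j$. The Hutch++ estimator \cite{MMMW} uses $Cj$ products and
is unbiased, with variance at most $C\|H\|_*^2/j^2$. This does not require
$H\succeq0$. Indeed, by \cite[Theorem 10.5]{HMT} a Gaussian sketch of width $Cj$
yields a projector $\Pi$ with $\E\|(\Id-\Pi)H\|_F^2\le C\|H\|_*^2/j$. The trace on
its range is computed exactly, and the remainder is probed $j$ times.

\item[R2:] \emph{Orthogonal polynomial ensembles} (see \cite{Forrester}). Let
$x_1,\dots,x_r$ have density proportional to
$\prod_{i<j}(x_i-x_j)^2\prod_iw(x_i)$. Let $\Pi$ be the projection in $L^2(w)$ onto
polynomials of degree less than $r$, with kernel $\Pi(x,y)$. Identify functions
with multiplication operators. Then, whenever the integrals converge,
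$\E\prod_if(x_i)=\det(\Pi f\Pi)$ on the range of $\Pi$, and
\begin{align*}
\Cov\Big(\sum_i f(x_i),\sum_i g(x_i)\Big)&=\tr\big(\Pi f(\Id-\Pi)g\Pi\big)\\
&\hspace{-8em}=\frac12\iint(f(x)-f(y))(g(x)-g(y))\,\Pi(x,y)^2w(x)w(y)\,dx\,dy.
\end{align*}

\item[R3:] \emph{Reduction to block Krylov data} \cite{Chewi}. Let
$J=O\Lambda O^T$, with $\Lambda$ diagonal and $O$ Haar distributed on the
orthogonal group of $\mathbb R^d$. Fix a deterministic algorithm making $q$
adaptive products with $J$, where $q^2<d$. Let $g_1,\dots,g_q$ be independent
standard Gaussian vectors. There is a simulation, not depending on $\Lambda$, that
takes the vectors $\{J^ig_j: i\ge0,\ j\ge1,\ i+j\le q+1\}$ and produces queries and
answers with the same law as those of the algorithm. We use this only when these
vectors are almost surely linearly independent.

\item[R4:] \emph{Wishart moments.} If $W$ is a standard real $q\times q$ Wishart
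matrix with $N\ge Cq$ degrees of freedom, then $\E\|W-N\Id\|^8\le C(qN)^4$ and
$\E\|W^{-1}\|^4\le CN^{-4}$. These follow from the usual tail bounds for the extreme
singular values of a Gaussian matrix \cite{DS,HMT}.
\end{itemize}

\subsection{Proof of the Ensemble Estimates}

\begin{lemma}\label{lem:ens}
Let $A\sim\pi_b$, $z=ab$ and $G=b\tr A^{-1}$. Suppose that $s\le r/2$ and
$zr\le s^3$. Then:
\begin{enumerate}
\item $\V G\le\E G\le s^2+3\sqrt{zrs}\le4s^2$.
\item For an absolute constant $K\ge800$, the spectrum of $A$ lies in
$[b/(Ks),\,Kr/a]$ with probability at least $1-2e^{-10s}$.
\item If $r=2s$, then $\E\log\det A=s\log(b/a)$ and
$\V\log\det A\le C\log^2(2+s^2/z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The unordered eigenvalues $y_1,\dots,y_r$ of $bA^{-1}$ have density proportional to
\begin{equation}\label{eq:y}
\prod_{i<j}(y_i-y_j)^2\prod_iy_i^{2s-2r}e^{-y_i-z/y_i}.
\end{equation}
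The eigenvalues of $aA$ have the same density with $r-s$ in place of $s$. The
proofs of item (1) and of the lower edge in item (2) will use only $1\le s<r$ and
$zr\le s^3$.

\emph{Item (1).} Fix $t>0$ and put $\xi(y)=y^2/(y+t)$ and $g=\sum_iy_i/(y_i+t)$.
Integration by parts in \eqref{eq:y} has no boundary terms, and gives
\[
\E\Big[\sum_{i,j}\frac{\xi(y_i)-\xi(y_j)}{y_i-y_j}
+\sum_i\xi(y_i)\Big(\frac{2s-2r}{y_i}-1+\frac z{y_i^2}\Big)\Big]=0,
\]
where the terms with $i=j$ are $\xi'(y_i)$. Since $\xi(y)=y-t+t^2/(y+t)$, the double
sum is $r^2-(r-g)^2$. Also $\sum_i\xi(y_i)=G-tg$. Hence
\[
\E G=\E\Big[(2s+t)g-g^2+\sum_i\frac z{y_i+t}\Big]
\le\Big(s+\frac t2\Big)^2+\frac{zr}t .
\]
The choice $t=\sqrt{zr/s}\le s$ gives the bound on $\E G$.

Let $F=a\tr A$. Replacing $(a,b)$ by $(ua,b/u)$ multiplies the normalizer in
\eqref{eq:gig} by $u^{2sr-r^2}$, so $\E F-\E G=r^2-2sr$. Differentiating this
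identity in $\log b$ gives
\begin{equation}\label{eq:var}
\V G=\E G+\Cov(F,G).
\end{equation}
By R2 the covariance is nonpositive, because $x$ is increasing and $1/x$ is
decreasing.

\emph{Item (2).} Item (1) applies to every smaller value of $b$, so
$\E e^{G/2}=Z(b/2)/Z(b)\le2^{4s^2}$. Thus $\Prob(G>30s^2)\le\frac12e^{-10s}$.

Given $y_2,\dots,y_r$, the density of $y_1$ is proportional to
\[
\phi(y)=y^{2s-2}e^{-y-z/y}\prod_{j\ge2}(1-y_j/y)^2 .
\]
For $y\ge\max_{j\ge2}y_j$ the product is at most one. For $K\ge10$, the integral of
$\phi$ over those $y$ that also exceed $Ks$ is therefore at most
$2s^{2s-1}e^{-Ks/2}$.

For every $w\ge0$ we have $\int_1^2\log|1-w/u|\,du\ge-Cw$. Indeed, the integral is
at least $-2w$ when $w\le1/2$, and it is bounded below uniformly in $w$. Also
$z/s\le s$. So if $\sum_{j\ge2}y_j\le30s^2$, Jensen's inequality gives
\[
\int_s^{2s}\phi(y)\,dy\ge s^{2s-1}\exp\Big(-3s-\frac Cs\sum_{j\ge2}y_j\Big)
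\ge s^{2s-1}e^{-Cs}.
\]
Comparing the two integrals,
\[
\Prob\big(y_1=\max_iy_i>Ks,\ G\le30s^2\big)\le2e^{Cs-Ks/2}\,\Prob(s\le y_1\le2s).
\]
The same holds for each index, and $\sum_i\Prob(y_i\ge s)\le\E G/s\le4s$. For a large
absolute $K$ it follows that $\Prob(\max_iy_i>Ks)\le e^{-10s}$. This is the lower
edge. The upper edge follows by applying the same bound to $aA$, with $r-s\ge s$ in
place of $s$.

\emph{Item (3).} When $r=2s$, the spectra of $aA$ and $bA^{-1}$ have the same law.
So $L=\log\det A-s\log(b/a)$ is symmetric about zero. In the notation of R2, the
operator $(\Id-\Pi)x\Pi$ has rank one. Therefore
\begin{align*}
(\E e^{L})^2=\E\det A^{-1}\ \E\det A
&=\det\big(\Pi-\Pi x^{-1}(\Id-\Pi)x\Pi\big)\\
&=1-\Cov(\tr A^{-1},\tr A).
\end{align*}
By \eqref{eq:var}, $-\Cov(F,G)\le\E G\le4s^2$, so the right side is at most
$1+4s^2/z$. Thus $\Prob(|L|>u)\le2(1+4s^2/z)^{1/2}e^{-u}$, which gives the variance
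bound.
\end{proof}

\subsection{Proof of the Information Bound}\label{sect:info}

\begin{lemma}[Information in adaptive products]\label{lem:info}
Let $A_1,\dots,A_m$ be independent with law $\pi_b$. An algorithm runs for $q=r-s$
rounds. In each round it adaptively chooses one complex vector for each $A_i$ and
sees the $m$ products. Let $\Prob_b$ be the joint law of its seed and its answers.
Then the function
\[
\psi(b)=\log Z(b)+s^2\log b
\]
is convex, and for all $b,b'>0$,
\begin{equation}\label{eq:bregman}
\KL(\Prob_b\,\|\,\Prob_{b'})\le m\big[\psi(b')-\psi(b)-(b'-b)\psi'(b)\big].
\end{equation}
In particular $\V G\ge s^2$. If moreover $s\le r/2$, $b'=(1+h)b$ with $h>0$, and
$ab'r\le s^3$, then
\begin{equation}\label{eq:kl}
\KL(\Prob_b\,\|\,\Prob_{b'})\le\tfrac32\,mh^2\sqrt{ab'rs}.
\end{equation}
\end{lemma}

\begin{proof}
It suffices to treat a fixed seed. We may assume that the queries $v_1,\dots,v_q$ to
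each block are orthonormal. To arrange this, orthogonalize each query against the
earlier ones, and replace a redundant query by a new direction.

Consider one block $A$ at the start of round $j$. Choose an orthonormal basis of
$\{v_1,\dots,v_{j-1}\}^\perp$ that begins with $v_j$, as a Borel function of the
earlier answers from all blocks. Write the compression of $A$ to this subspace in
that basis. The new information in $Av_j$ is exactly the first column of this
compression, since the components along $v_1,\dots,v_{j-1}$ are known by symmetry.

A unitary change of basis preserves Lebesgue measure on Hermitian matrices. By
Fubini's theorem and induction on the rounds, the map
\[
(A_1,\dots,A_m)\longmapsto(w,D_1,\dots,D_m)
\]
is therefore a bijection that preserves Lebesgue measure. Here $w$ lists all the
revealed columns, and $D_i$ is the $s\times s$ compression of $A_i$ left after round
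$q$. The map does not depend on $b$, and $w$ determines the answers.

In a basis determined by $w$, each block has the form
\[
A=\begin{pmatrix}T&B^*\\B&D\end{pmatrix},
\]
where $T$ and $B$ are functions of $w$. Make the substitution
\[
D=BT^{-1}B^*+bR .
\]
Its Jacobian is $b^{s^2}$, and $A\succ0$ if and only if $T\succ0$ and $R\succ0$. The
Schur complement formulas give
\begin{align*}
\det A&=b^s\det T\,\det R,\\
\tr A&=\tr T+\tr(BT^{-1}B^*)+b\tr R,\\
b\tr A^{-1}&=b\tr T^{-1}+\tr\big(R^{-1}(\Id+BT^{-2}B^*)\big).
\end{align*}
The factor $(\det A)^{-2s}$ contributes $b^{-2s^2}$. So the density of
$(w,R_1,\dots,R_m)$ is
\[
H(w,R_1,\dots,R_m)\,
\exp\Big(-b\sum_{i=1}^m\big(\tr T_i^{-1}+a\tr R_i\big)-m\psi(b)\Big),
\]
where $H$ does not depend on $b$.

This is an exponential family with log-partition function $m\psi$, whatever the
algorithm. Hence $\psi$ is convex, and the divergence between two members of the
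family is the right side of \eqref{eq:bregman}. Discarding $R_1,\dots,R_m$ cannot
increase the divergence, which proves \eqref{eq:bregman}. Finally,
$b^2\psi''(b)=\V G-s^2$. This is nonnegative by convexity. Under the extra
hypotheses it is at most $3\sqrt{ab'rs}$ throughout $[b,b']$, by Lemma
\ref{lem:ens}(1). Taylor's formula gives \eqref{eq:kl}.
\end{proof}

\subsection{Proof of the Product Lower Bound}\label{sect:product}

In the next two propositions, conditions (a) and (b) of Theorem \ref{thm:main} are
in force, and the algorithm is given $I$. The symbol $Q$ denotes the complexity of
either problem, with $d=p$ for the log-determinant. We first choose $\kappa_0$ large.
We then choose $c_0$ small, with $1/c_0$ an integer greater than $\kappa_0$. In
particular $p\ge d\ge1/c_0$ is large. Note that $Q$ is nondecreasing in $\kappa$.

\begin{prop}\label{prop:product}
There is an absolute $c_1>0$ such that $Q>q$ for every integer $q$ with
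\[
\log d\le q\le c_1\min\{p,\,kd/\Delta^2\}.
\]
\end{prop}

\begin{proof}
We may assume $\kappa\le p^4$, since at $\kappa=p^4$ the minimum already equals $p$.

\emph{Parameters.} Put
\[
d_1=\lfloor d/4\rfloor,\quad s=\min\{q,d_1\},\quad r=q+s,\quad
m=\lfloor d_1/s\rfloor,\quad N=ms .
\]
Then $d/16\le N\le d/4$ and $2s\le r\le2q$. If $q\le d_1$, then $r=2s$ and
$2mr=4N\le p$. This is always the case for the log-determinant. If $q>d_1$, then
$m=1$ and $2mr\le4q\le p$. The upper bound on $q$ also gives
\begin{equation}\label{eq:ratios}
\frac{Nk}r\ge\frac{\Delta^2}{32c_1},\qquad
\frac{ks}r\ge\begin{cases}k/2,&q\le d_1,\\1/(16c_1),&q>d_1.\end{cases}
\end{equation}
With $K$ from Lemma \ref{lem:ens}, set
\[
a=\frac{Kr}\kappa,\qquad b=Ks,\qquad b'=(1+h)b,\qquad
h=\min\Big\{1,\sqrt{\frac k{250KNr}}\Big\}.
\]
Then $ab'\le2K^2rs/\kappa$. So $ab'r\le s^3$ as soon as $ks/r\ge2K$, which
\eqref{eq:ratios} ensures.

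\emph{Inputs.} Draw $A_1,\dots,A_m$ independently, either all from $\pi_b$ or all
from $\pi_{b'}$. Regard each as a real symmetric operator on
$\mathbb R^{2r}=\mathbb C^r$, which doubles the multiplicity of every eigenvalue. Let
\[
J=A_1\oplus\dots\oplus A_m\oplus\Id_{p-2mr},\qquad I=\Id_{2mr}\oplus0 .
\]
A query to $J$ is one round in the sense of Lemma \ref{lem:info}. By \eqref{eq:kl},
after $q$ queries the two laws of the seed and answers have divergence at most
$\frac52Kh^2Nr/k\le1/100$. By Pinsker's inequality, the two error probabilities of
any test between them sum to at least $0.9$.

Under either hypothesis, the spectrum of $J$ lies in $[1,\kappa]$ except with
probability $2me^{-10s}$. This is at most $1/100$, because $m=1$ or $s=q\ge\log d$.
On that event $I\preceq J$. Moreover $\tau=2\sum_i\tr A_i^{-1}$ has mean at most
$8N/K\le d/100$. So the input is admissible with probability at least $0.98$.

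\emph{Separation.} As a function of the parameter $u$, the mean of $\tr A^{-1}$ under
$\pi_u$ has derivative $-\V(\tr A^{-1})\le-s^2/u^2$, by Lemma \ref{lem:info}. The two
means of $\tau$ therefore differ by at least
\[
2ms^2\Big(\frac1b-\frac1{b'}\Big)\ge\frac{Nh}K .
\]
By Lemma \ref{lem:ens}(1), both standard deviations are at most $\sigma=\sqrt m$. For
the log-determinant, Lemma \ref{lem:ens}(3) shows that the means differ by
$2N\log(1+h)\ge Nh$. In that case both standard deviations are at most
$\sigma=C\sqrt m\log\kappa$.

We claim that in both cases
\begin{equation}\label{eq:sep}
Nh/K>2\Delta+20\sigma .
\end{equation}
If $h=1$, this holds for small $c_0$, since $N\ge d/16$, $\Delta\le c_0d$ and
$\sigma\le C\sqrt d\log d$. If $h<1$, then
\[
(Nh)^2=\frac1{250K}\cdot\frac{Nk}r=\frac m{250K}\cdot\frac{ks}r .
\]
By \eqref{eq:ratios}, this exceeds any prescribed constant multiple of
$\Delta^2+\sigma^2$ once $c_1$ is small and $\kappa_0$ is large. For the
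log-determinant we use here that $ks/r=k/2$ and $k/\log^2\kappa\to\infty$. This proves
\eqref{eq:sep}.

Suppose that an algorithm succeeds with $q$ queries, and compare its output with the
midpoint of the two means. By \eqref{eq:sep} and Chebyshev's inequality, each error
probability of this test is at most $1/3+0.02+0.01$. Their sum is less than $0.9$, a
contradiction.
\end{proof}

\subsection{Proof of the Logarithmic Lower Bound}\label{sect:depth}

\begin{prop}\label{prop:depth}
There is an absolute $c_2>0$ such that $Q\ge c_2\min\{d^{1/5},\,k\log(d/\Delta)\}$.
\end{prop}

\begin{proof}
We may assume $\kappa\le d$, since at $\kappa=d$ the minimum equals $d^{1/5}$. Let $q$
be the integer part of the claimed bound. We show that $q$ queries do not suffice. This
is clear for $q=0$, so let $q\ge1$. Let $f(x)$ be $1/x$ or $-\log x$, according to the
problem.

\emph{Polynomial approximation.} Let $E$ be the error of best uniform approximation to
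$f$ on $[1,\kappa]$ by polynomials of degree $4q$. Put
\[
\rho=\frac{k-1}{k+1}\ge e^{-3/k},\qquad
x(\phi)=\frac{\kappa+1}2-\frac{\kappa-1}2\cos\phi
=\frac{(k+1)^2}4\,|1-\rho e^{i\phi}|^2 .
\]
For $j\ge1$, the $j$th Fourier coefficient of $f(x(\phi))$ is $\rho^j/k$ or $\rho^j/j$,
respectively. Let $L=4q+\lceil k\rceil$, and average against
\[
\cos(2L\phi)\sum_{|j|<L}(1-|j|/L)e^{ij\phi}.
\]
The sum is the Fej\'er kernel, so this functional has norm at most one. It involves only
frequencies strictly between $L$ and $3L$, with nonnegative weights of total mass $L$.
It therefore annihilates polynomials of degree $4q$, and
\[
E\ge\tfrac13\rho^{3L}\ge ce^{-36q/k}\ge c\sqrt{\Delta/d},
\]
provided that $c_2\le1/72$.

\emph{Two spectra.} By the alternation theorem there is a signed measure $\mu$ on
$4q+2$ points $x_j\in[1,\kappa]$ that has total variation norm one, annihilates
polynomials of degree $4q$, and satisfies $\int f\,d\mu=E$. Let $u$ be the uniform law on
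these points, and define
\[
w^\pm=\tfrac12\big(|\mu|\pm\mu+u\big).
\]
These are probability vectors with equal moments up to order $4q$. Choose integers
$N_j^\pm$ that sum to $d$ and satisfy $|N_j^\pm-dw_j^\pm|\le1$. Then $N_j^\pm\ge cd/q$.

Let $J^\pm$ be a Haar rotation of the $d\times d$ diagonal matrix in which $x_j$ has
multiplicity $N_j^\pm$. The inputs $J^\pm\oplus\Id_{p-d}$, with $I=\Id_d\oplus0$, are
admissible. For small $c_0$ their targets differ by at least
\[
dE-Cq\log\kappa\ge c\sqrt{d\Delta}-Cd^{1/5}\log d>2\Delta .
\]

\emph{Indistinguishability.} By R3 it suffices to compare the Krylov vectors. Their joint
law is rotation invariant, so it suffices to compare their Gram matrices. These are
functions of
\begin{equation}\label{eq:gram}
\sum_jx_j^lW_j,\qquad 0\le l\le2q,
\end{equation}
where the $W_j$ are independent $q\times q$ Wishart matrices with $N_j^\pm$ degrees of
freedom.

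For real $N>0$, let $\Gamma_N$ be the Gaussian law on symmetric matrices with density
proportional to $\exp(-\|W-N\Id\|_F^2/(4N))$. The log density of the Wishart law with $N$
degrees of freedom, relative to $\Gamma_N$, has gradient
\[
\tfrac12\big[N^{-1}(W-N\Id)^2-(q+1)\Id\big]W^{-1}.
\]
By R4, its expected squared Frobenius norm is at most $Cq^3/N^2$. The Gaussian logarithmic
Sobolev inequality bounds the divergence by $N$ times this, that is, by $Cq^3/N$. Also
$\KL(\Gamma_N\|\Gamma_{N'})\le Cq^2/N$ when $|N-N'|\le1$.

Sum these bounds over $j$ and apply Pinsker's inequality. Replacing every $W_j$ by an
independent draw from $\Gamma_{dw_j^\pm}$ then changes their joint law by at most
$C\sqrt{q^5/d}$ in total variation. After this replacement the matrices \eqref{eq:gram}
are jointly Gaussian. Their means and covariances depend only on the moments of $w^\pm$ up
to order $4q$, so the two laws coincide. For small $c_2$, the original laws are within
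$1/10$ in total variation. No test can then be correct with probability $2/3$ under both.
\end{proof}

\subsection{Proof of the Upper Bounds}\label{sect:upper}

\begin{lemma}\label{lem:poly}
For $\kappa>1$ and $0<\eta\le1/2$ there are polynomials $P$ and $\tilde P$, of degree at
most $Ck\log(1/\eta)$, such that $|\sqrt x\,P(x)-1|\le\eta$ and
$|\tilde P(x)-\log x|\le\eta$ on $[1,\kappa]$.
\end{lemma}

\begin{proof}
Let $U$ be the Chebyshev polynomial of degree $L\ge k$ for $[1,\kappa]$, signed so that
$U(0)>0$. Then $|U|\le1$ on the interval and $U(0)\ge\frac12e^{2L/k}$. Its roots lie in
$[1,\kappa]$, and the smallest is at most $1+\kappa(\pi/4L)^2\le2$. Hence
$U(-t)\ge(1+t/2)U(0)$ for $t\ge0$.

The expression $(1-U(x)/U(-t))/(x+t)$ is a polynomial in $x$ of degree less than $L$. It
approximates $1/(x+t)$ on $[1,\kappa]$ with relative error at most $1/U(-t)$. Substitute it
for $1/(x+t)$ in
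\[
x^{-1/2}=\frac1\pi\int_0^\infty\frac{dt}{\sqrt t\,(x+t)},\qquad
\log x=\int_0^\infty\Big(\frac1{1+t}-\frac1{x+t}\Big)dt .
\]
The results are polynomials, with errors at most $x^{-1/2}/U(0)$ and $2/U(0)$. Now take $L$
of order $k\log(1/\eta)$.
\end{proof}

Since $p$ queries reveal both matrices, it remains to prove the bounds that involve $k$.

\emph{The trace, additive error.} Use the estimator of Section \ref{sect:alg}. We have
$M_l=S_lMS_l$, where $S_l=J^{1/2}P_l(J)$ and $\|S_l-\Id\|\le\eta_l$. So in both the
Frobenius and the nuclear norm, $M_l-M$ is at most $3\eta_l$ times as large as $M$, and
$M_l-M_{l-1}$ is at most $6\eta_{l-1}$ times as large. Since $0\preceq M\preceq\Id$,
\[
\|M\|_F^2\le\|M\|_*=\tau\le d .
\]
Let $\bar l$ be the first level with $\eta_{\bar l}\le\Delta/(6d)$. Then the bias is at
most $\Delta/2$, and $2^{\bar l}\le C\log(d/\Delta)$. By R1 the variance is at most
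\[
\frac{72d}{n_*}\sum_{l\ge0}4^l\eta_{l-1}^2\le\frac{Cd}{n_*}.
\]
With $n_*=Cd/\Delta^2$, Chebyshev's inequality gives error at most $\Delta$ with
probability at least $2/3$. The number of queries is at most
\[
Ck\sum_{l\le\bar l}2^l(4^{-l}n_*+1)\le Ck\big(n_*+2^{\bar l}\big).
\]

\emph{The trace, relative error.} Use Hutch++ with $j=n_l$ at level $l$, and stop when
$\eta_{\bar l}\le\varepsilon/6$. Only the nuclear norm is used, so $I\preceq J$ is not
needed. The bias is at most $\varepsilon\tau/2$, and the variance is at most
$C\tau^2n_*^{-2}\sum_l16^l\eta_{l-1}^2\le C\tau^2/n_*^2$. Taking $n_*=C/\varepsilon$ costs
$Ck/\varepsilon$ queries.

\emph{The log-determinant.} Now $d=p$. For $l\ge0$ let $M_l=\tilde P_l(J)$, where
$\tilde P_l$ has accuracy $\eta_l$. The differences with $l\ge1$ have squared Frobenius
norm at most $4p\eta_{l-1}^2$, and are treated as in the additive case.

To estimate $\tr M_0$, let $\bar j=\lceil\log_4\kappa\rceil$. For $1\le j<\bar j$, the
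matrix $J+4^j\Id$ has spectrum in a known interval whose endpoints have ratio at most
$2\kappa4^{-j}$. By Lemma \ref{lem:poly} there is a polynomial $M_{-j}$ in $J$, of degree
at most $C2^{-j}k$, that is within $1$ of $\log(J+4^j\Id)$ in operator norm. For
$j=\bar j$ the known matrix $M_{-\bar j}=\log(4^{\bar j})\,\Id$ is equally close. Thus
$\|M_{1-j}-M_{-j}\|\le4$ for $1\le j\le\bar j$. Estimate the trace of this difference with
$\lceil2^{j/2}n_*\rceil$ probes. These levels add variance at most
$(32p/n_*)\sum_j2^{-j/2}\le Cp/n_*$. They cost at most
$Ck\sum_j2^{-j}(2^{j/2}n_*+1)\le Ck(n_*+1)$ queries. \qed

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:rel}}\label{sect:assemble}

The upper bounds were proved in Section \ref{sect:upper}. The arguments for items (2) and
(3) apply to both $Q_T$ and $Q_F$, so they also give item (4).

For item (2), put $X=c_1\min\{p,kd/\Delta^2\}$. If $X\ge2\log d$, Proposition
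\ref{prop:product} with $q=\lfloor X\rfloor$ gives $Q\ge X$. Otherwise, since
$\Delta\le\sqrt d$, Proposition \ref{prop:depth} gives $Q\ge c\log d\ge cX$.

For item (3), suppose first that $\Delta^2\le d/\log d$. Then
$\log(d/\Delta)\le d/\Delta^2$, and item (2) suffices. Suppose instead that
$\kappa\le d^{1/3}$. Then $k\log(d/\Delta)\le Cd^{1/5}$, so Proposition \ref{prop:depth}
gives $Q\ge ck\log(d/\Delta)$. The other term of $\Phi$ is covered by item (2) when
$\Delta\le\sqrt d$. When $\Delta>\sqrt d$ it is smaller than the logarithmic term.

For Theorem \ref{thm:rel}, at least one query is always needed, which settles $p<1/c_0$.
Otherwise take $d=\min\{p,\lfloor1/\varepsilon\rfloor\}\ge1/c_0$. On inputs with
$\tau\le d$, relative error $\varepsilon$ implies additive error $1$. Item (2) with
$\Delta=1$ gives $Q_R\ge c\min\{p,kd\}\ge c\min\{p,k/\varepsilon\}$. \qed

\end{document}
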